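\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\gap}[1]{\|#1\|_{\F}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{The Master Ball Theorem:\\ A Short Checklist Catches Every Unfair Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Pok\'emon theorem says that two groups can agree on a finite checklist of fairness criteria and still differ. We show that a short checklist can nevertheless rule out every sizable difference that a model could act on. For records of $n$ bits and any class of models described by $d$ bits, we construct $\widetilde O(nd/\eps^2)$ criteria such that, whenever two groups agree on them, every model in the class selects the groups at rates within $\eps$. The checklist is fixed before the data are seen and is valid for all pairs of groups at once. It tolerates inexact agreement and can be audited from polynomially many samples. We call this the Master Ball theorem, after the ball that never misses. The criteria have to be nonlinear, since checklists of averages can need exponentially many entries. Their number is optimal up to logarithmic factors among all continuous criteria. The proof rests on a convex program that moves every population only slightly, yet places all of them in a set of small metric entropy at very fine resolution.
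\end{abstract}

\section{Introduction}

A fairness audit computes a few statistics of each group and checks that they agree. Selection rates, error rates and predictive values are the usual choices. The classical impossibility theorems show that some of these cannot agree together \citep{kmr,chouldechova}. Matsui Smola and Smola \citep{pokemon} raised a different objection: even agreement proves little. Their Pok\'emon theorem shows that groups can match on any finite list of averages and differ on another. They also bound the remaining difference in a kernel norm, for averages fitted to the pooled data.

A regulator needs a different guarantee. It must publish its criteria before it sees the data, and a difference between the groups matters to it only if some model can turn that difference into unequal decisions. \emph{Can a short checklist, fixed in advance, certify that no model treats two groups very differently?}

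Listing the selection rate of every model works, but models described by $d$ bits then require $2^d$ criteria. With averages, this exponential cost cannot be avoided. One might expect the same of nonlinear criteria, since they can be expanded into averages \citep[Section 3.3]{pokemon}. We prove that they do exponentially better, and we determine how many are needed up to logarithmic factors.

Our contributions are as follows.
\begin{enumerate}[leftmargin=1.5em,itemsep=1pt]
\item \textbf{Master Ball Theorem.} A fixed checklist of $\widetilde O(nd/\eps^2)$ criteria certifies that all $2^d$ models are $\eps$-fair, for every pair of groups with $n$-bit records. The criteria are explicit and Lipschitz (Section~\ref{sec:main}).
\item \textbf{No Much Shorter Checklist.} Averages can require order $2^{\min(n,d)}$ criteria. Arbitrary continuous criteria can require $\widetilde\Omega(nd/\eps^2)$, even when they are checked exactly (Section~\ref{sec:lower}).
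\item \textbf{Auditing from Samples.} Polynomially many samples suffice to run the checklist. The same criteria certify equal error rates for every outcome, including outcomes chosen later. The construction also covers calibration and continuous features (Section~\ref{sec:audit}).
\end{enumerate}

\section{Background}

\subsection{Groups and Models}

Each individual has a record $x$ in a finite set $\X$. The record may hold raw data or learned features. A population is a distribution on $\X$, and $P_a,P_b$ are the populations of two groups. A model is a function $f:\X\to[0,1]$, the probability of a positive decision. We fix a class $\F$ of at most $2^d$ models, for instance all circuits or neural networks with a $d$-bit description. The \emph{gap} between the groups is
\[
\gap{P_a-P_b}:=\max_{f\in\F}\bigl|\E_{P_a}f-\E_{P_b}f\bigr|.
\]
It is the largest violation of demographic parity by any model in the class, and it is at most the total variation distance $\TV(P_a,P_b)$.

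Fix a reference distribution $Q$ with full support, and let
\[
\Pn:=\{P:\KL(P\|Q)\le n\},
\]
with natural logarithms. The main case is $\X=\{0,1\}^n$ with $Q$ uniform. Then $\Pn$ contains \emph{every} population, so nothing is assumed about the data. Throughout, $n,d\ge1$ are integers, $0<\eps\le1$, and $C$ denotes an absolute constant. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of $\ln(2nd/\eps)$.

\subsection{Criteria and Checklists}

A \emph{criterion} is a real statistic $T(P)$ of a single population. It is satisfied with tolerance $\tau$ when $|T(P_a)-T(P_b)|\le\tau$. It is an \emph{average} if $T(P)=\E_P\,c$ for some test function $c$. A checklist $T_1,\dots,T_m$ \emph{certifies $\eps$-fairness with tolerance $\tau$} if
\begin{equation}\label{eq:cert}
\max_{j\le m}|T_j(P_a)-T_j(P_b)|\le\tau
\quad\Longrightarrow\quad
\gap{P_a-P_b}\le\eps
\qquad\text{for all }P_a,P_b\in\Pn .
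\end{equation}

The gap itself is not a criterion. Like the witness of the Pok\'emon theorem, it chooses its test after looking at both groups. Some regularity is also needed, since a single discontinuous statistic can encode a whole population in its digits. Such a statistic cannot be estimated from data. We therefore seek bounded criteria whose Lipschitz constants and inverse tolerance are polynomial in $n$, $d$ and $1/\eps$.

\subsection{Related Work}

Matsui Smola and Smola \citep{pokemon} identify the best $m$ averages over a source class in a reproducing kernel Hilbert space, and express the residual as a Kolmogorov width. We keep their question, measure the residual by the decisions of models, and allow all criteria. Fairness against a bounded class of tests follows \citep{kearns,multical}. Multiplicative weights describe one population up to gap $\eps$ by $O(n/\eps^2)$ tests \citep{pmw}, but these tests depend discontinuously on the population. Replicable algorithms round such descriptions with shared randomness \citep{bun}. Their guarantee holds for each population chosen independently of the randomness, whereas \eqref{eq:cert} holds for all pairs at once.

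Continuous encodings of function classes, and lower bounds for them by the Borsuk--Ulam theorem, go back to \citep{dhm}. Cohen, DeVore, Petrova and Wojtaszczyk \citep{cdpw} construct Lipschitz encodings that match metric entropy in Hilbert spaces. In other norms, their error bound grows by a power of the number of coordinates.

The closest result is the topological Figiel--Lindenstrauss--Milman inequality of Frick, Hosseini, Myzelev, Narnapatti and Vasileuski \citep{frick}, which extends \citep{flm}. If the pooled distribution is fixed, the two groups are antipodal about it. Their Remark~7 then yields $O(nd/\eps^2)$ continuous criteria for that pooled distribution. These criteria come from Morse theory and obstruction theory, with no modulus of continuity and hence no sample bound. Zhang \citep{zhang} proves a bound with the same product of logarithms for the list replicability of sign matrices. We pay four further logarithmic factors, and obtain one explicit checklist for all pairs of populations, with polynomial stability.

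Our construction uses several known ideas. One step of the smoothing is a relaxed maximum-entropy fit \citep{maxent}. The analysis uses Maurey's sampling argument \citep{pisier} and an information inequality of Haussler and Opper \citep{ho}. Gaining a constant factor in each of logarithmically many layers parallels an argument for elliptic equations \citep{bh}. The final readings are stable random projections \citep{indyk}. The chain of fits and its entropy bound, Theorem~\ref{thm:smooth}, are new to our knowledge.

\section{The Master Ball Theorem}\label{sec:main}

\subsection{The Theorem}

The question of the introduction has a positive answer for every class of models.

\begin{theorem}[Master Ball theorem]\label{thm:main}
Let $|\F|\le2^d$ and $\tau:=2^{-19}\eps^2$. There are
\[
m\;\le\;C\,\frac{nd}{\eps^2}\,\ln^4\!\Bigl(\frac{2nd}{\eps}\Bigr)
\]
criteria $T_1,\dots,T_m$ with values in $[0,1]$ that have the following properties.
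\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item They certify $\eps$-fairness with tolerance $\tau$.
\item For all populations $P,P'$ and all $j$, $\;|T_j(P)-T_j(P')|\le m\,\gap{P-P'}$.
\end{enumerate}
\end{theorem}

\paragraph{Implications.}
For $n$-bit records, the checklist depends only on the class of models and the accuracy. It can be published first. A designer may then choose the features and the model, and the groups may be any two populations. If the groups pass, the model is $\eps$-fair. By (ii), the checklist also raises no irrelevant objection: groups that every model treats equally satisfy every criterion exactly.

The construction has two steps. We smooth the population, and then take random readings of the result.

\subsection{Smoothing a Population}\label{sec:smooth}

A random statistic can tell one pair of populations apart. To handle all pairs, we take a union bound over a net, which must be much finer than the scale at which the statistic varies. Sampling gives a net of resolution $\eta$ with logarithmic size $O(nd/\eta^2)$, and this is far too large when $\eta\ll\eps$. \emph{Can we spend an error of $\eps$ once, and make all finer resolution nearly free?}

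Let $\F^\pm$ list $f$ and $1-f$ for every $f\in\F$, keeping repetitions. For $v\in\R^{\X}$ and $w\in\R^{\F^\pm}$, write
\[
\ip{v}{w}:=\sum_{x,f}v(x)\,w(f)\,f(x),
\]
and identify $x$ and $f$ with their point masses. A soft version of the gap is
\[
\Psi(v):=\frac1\beta\ln\Bigl(\frac1{|\F^\pm|}\sum_{f\in\F^\pm}e^{\beta\ip{v}{f}}\Bigr).
\]
Given a population $P$, set $\nu_0:=P$, and let the populations $\nu_1,\dots,\nu_L$ minimize
\begin{equation}\label{eq:program}
\sum_{i=1}^L\Bigl[\Psi(\nu_{i-1}-\nu_i)+\frac1\alpha\KL(\nu_i\|Q)\Bigr].
\end{equation}
Each link of this chain imitates its neighbors while being pulled toward $Q$. The \emph{smoothed population} is the last link, $\widetilde P:=\nu_L$. For a resolution $0<\eta\le1$, the parameters are
\begin{equation}\label{eq:params}
\alpha:=\Bigl\lceil\frac{8Ln}{\eps}\Bigr\rceil,\qquad
\beta:=\Bigl\lceil\frac{16Ld}{\eps}\Bigr\rceil,\qquad
K:=L^2\alpha\beta,
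\end{equation}
where $L\ge2$ is the least integer with $4^L\ge32\alpha K/\eta^2$. We compare smoothed populations record by record, through
\[
D_\infty(\nu,\nu'):=\max_x\Bigl|\ln\frac{\nu(x)}{\nu'(x)}\Bigr|.
\]

\begin{theorem}[Smoothing]\label{thm:smooth}
We have $K\le C\,nd\,\eps^{-2}\ln^4\bigl(2nd/(\eps\eta)\bigr)$, and:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\gap{P-\widetilde P}\le\eps/4$ for every $P\in\Pn$.
\item $D_\infty(\widetilde P,\widetilde P')\le K\gap{P-P'}$ for all populations $P,P'$.
\item The set $\{\widetilde P:P\in\Pn\}$ has an $\eta$-net in $D_\infty$ with at most $2e^K$ elements.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Comparing with the constant chain gives (i), and the optimality conditions give (ii). For (iii), these conditions place a distribution over models between any two consecutive links. Each distribution in the resulting alternating chain is a Gibbs distribution whose exponent is an average over its two neighbors. Samples from the neighbors therefore predict it well. As a result, each step away from $P$ lets us double the number of samples, suitably normalized, while revealing only $L\alpha\beta/2$ more nats about $P$. At the far end, order $4^L$ samples reveal at most $K$ nats. That many samples distinguish smoothed populations at distance $\eta$, so there are at most about $e^K$ of them (Appendix~\ref{app:main}).
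\end{proof}

\subsection{Reading Off the Criteria}

Draw independent standard normal numbers $Z_{jx}$, for $j\le m$ and $x\in\X$, once and for all. The criteria are
\begin{equation}\label{eq:criteria}
T_j(P):=R_j(\widetilde P),\qquad
R_j(\nu):=\Bigl(1+\sum_x\frac{\nu(x)^2}{Z_{jx}^2}\Bigr)^{-1}.
\end{equation}

\begin{lemma}[Random readings]\label{lem:read}
Let $\nu,\nu'$ have full support. Then $|R_j(\nu)-R_j(\nu')|\le\frac12D_\infty(\nu,\nu')$. If $\TV(\nu,\nu')\ge\gamma>0$, then $|R_j(\nu)-R_j(\nu')|>2^{-14}\gamma^2$ with probability at least $1/2$.
\end{lemma}

The lemma is proved in Appendix~\ref{app:read}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:smooth} with $\eta:=\tau$, and take $m:=4K$. Part (ii) follows from Theorem~\ref{thm:smooth}(ii) and Lemma~\ref{lem:read}.

For (i), consider the pairs of net points at total variation distance at least $\eps/4$. There are at most $2e^{2K}$ of them. Each reading separates such a pair by more than $2^{-18}\eps^2=2\tau$ with probability at least $1/2$. So every such pair is separated by some reading, except with probability $2e^{2K}2^{-4K}\le e^{-K/2}$. Fix a draw for which this holds.

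Let $P_a,P_b\in\Pn$ have gap greater than $\eps$. By Theorem~\ref{thm:smooth}(i), $\TV(\widetilde P_a,\widetilde P_b)>\eps/2$. Replace each smoothed population by a net point within $\tau$ in $D_\infty$. Since $\TV\le1-e^{-D_\infty}\le D_\infty$, the two net points are at total variation distance at least $\eps/2-2\tau\ge\eps/4$. Some $R_j$ separates them by more than $2\tau$. Each replacement changed $R_j$ by at most $\tau/2$, so $|T_j(P_a)-T_j(P_b)|>\tau$.
\end{proof}

\section{No Much Shorter Checklist}\label{sec:lower}

In this section $Q$ is uniform and $|\X|\le2^n$, so all populations are allowed.

\subsection{Averages}

\emph{Could ordinary averages do the same job?} Standard arguments about parities \citep{ks,bkw} show that they cannot. This remains true for averages over small \emph{panels}, that is, for criteria $\E\,c(X_1,\dots,X_N)$ with $X_1,\dots,X_N$ drawn independently from the group.

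\begin{proposition}[Averages need exponentially many criteria]\label{prop:linear}
Let $k:=\min(n,d)$, and let $\F$ consist of the $2^k$ parity classifiers on $\{\pm1\}^k$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If $m$ averages certify $\eps$-fairness, even with tolerance zero, then $m\ge(1-\eps^2)2^k-1$.
\item If $m$ averages of $[0,1]$-valued functions of panels of size $N$ certify $\eps$-fairness with tolerance $\tau>0$, and $\eps<1/2$, then $m\ge\tau^2\,2^{-N}(2^k-1)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:lower}. Part (i) also limits ratios such as predictive parity, since a checklist built from $m$ averages is satisfied whenever those averages agree.

\subsection{Continuous Criteria}

\emph{Could other nonlinear criteria do better than ours?} They can save only logarithmic factors.

\begin{theorem}[Optimality]\label{thm:lower}
Let $d\ge2$ and $\eps<1/2$, with $d/\eps^2\le2^n$ and $n/\eps^2\le2^{d/2}$. There is a class of at most $2^d$ classifiers on at most $2^n$ records for which every checklist of continuous criteria that certifies $\eps$-fairness, even with tolerance zero, has
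\[
m\;>\;\frac{nd}{96\,\eps^2\log_2(d/\eps^2)}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Split the record into about $n/\log_2(d/\eps^2)$ attributes, and let each model look at one of them. The distribution of each attribute can carry order $d/\eps^2$ parameters in $[-1,1]$, in such a way that some model notices a change of sign whenever half of the parameters are $\pm1$. If there are at most half as many criteria as parameters, the Borsuk--Ulam theorem gives a change of sign that no criterion notices and some model does (Appendix~\ref{app:lower}).
\end{proof}

\paragraph{Implications.}
Up to logarithmic factors and within this range of parameters, the worst-case unfairness left by the best $m$ criteria is
\[
\sqrt{nd/m}.
\]
Some restriction on the range is necessary, because $\min(2^n,2^d)$ averages certify exact fairness. Requiring the criteria to be stable, rather than merely continuous, costs at most logarithmic factors in the worst case.

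\section{Auditing from Samples}\label{sec:audit}

\subsection{Finite Samples}

An auditor sees only the empirical distributions $\widehat P_a,\widehat P_b$ of $N$ independent individuals from each group. Say that the groups \emph{pass} if $|T_j(\widehat P_a)-T_j(\widehat P_b)|\le\tau/2$ for every $j$.

\begin{corollary}[Finite samples]\label{cor:samples}
Use the checklist of Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Let $P_a,P_b\in\Pn$ and $N\ge32m^2\tau^{-2}\ln(2^{d+2}/\delta)$. With probability at least $1-\delta$, the groups fail if their gap exceeds $\eps$, and pass if it is at most $\tau/(4m)$.
\item For $N\ge16m^2d/\tau^2$, there are $m$ averages of $[0,1]$-valued functions of panels of size $N$ that certify $\eps$-fairness with tolerance $\tau/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) By Hoeffding's inequality and a union bound, both empirical distributions are within gap $\tau/(8m)$ of their populations with probability at least $1-\delta$. Every criterion is then estimated to within $\tau/8$. A gap above $\eps$ gives an observed difference above $3\tau/4$. A gap of at most $\tau/(4m)$ gives observed differences of at most $\tau/2$.

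(ii) Let $c_j$ apply $T_j$ to the empirical distribution $\widehat P$ of the panel. The sub-Gaussian maximal inequality gives $\E\gap{\widehat P-P}\le\sqrt{\ln(2^{d+1})/(2N)}\le\sqrt{d/N}$. Hence $|\E\,c_j-T_j(P)|\le\tau/4$.
\end{proof}

\paragraph{Implications.}
Averages over single individuals can need exponentially many criteria, and so can averages over panels of size $\min(n,d)/2$ at polynomial precision. Averages over panels of polynomial size need only $\widetilde O(nd/\eps^2)$.

\subsection{Other Notions of Fairness}

\paragraph{Equal error rates.}
For $n$-bit records, apply the checklist to the two groups within each outcome class. If it is satisfied, every model in $\F$ has true- and false-positive rates within $\eps$ across the groups. The criteria do not depend on the outcome, so the same checklist serves every task and every choice of protected groups.

\paragraph{Calibration.}
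Append the outcome $y\in\{0,1\}$ to the record. Suppose there are $2^d$ scores $s$, each taking at most $B$ values in $[0,1]$. Use the at most $2^{d+B}$ functions $\frac12\bigl(1+(y-s(x))\,h(s(x))\bigr)$, where $h$ assigns a sign to each value of $s$. Then $\widetilde O(n(d+B)/\eps^2)$ criteria certify that every score is miscalibrated in nearly the same way in both groups:
\[
\sum_t\Bigl|\E_{P_a}\bigl[(Y-t)\mathbf 1[s(X)=t]\bigr]-\E_{P_b}\bigl[(Y-t)\mathbf 1[s(X)=t]\bigr]\Bigr|\le2\eps .
\]

\paragraph{Continuous features.}
On an infinite space, some assumption is needed. For any bounded checklist and any $\tau>0$, two point masses on $[0,1]$ have readings within $\tau$, yet a threshold separates them completely. Knowing the pooled distribution, as in \citep{pokemon}, is enough.

\begin{corollary}[Known pooled distribution]\label{cor:vc}
Let $Q$ be a distribution on any measurable space, let $\F$ be a class of classifiers of VC dimension $V\ge1$, and let $0<\gamma\le1/2$. One checklist of $\widetilde O\bigl(V\ln^2(1/\gamma)/\eps^2\bigr)$ criteria certifies $\eps$-fairness, with tolerance $2^{-21}\eps^2$, for all pairs of groups with $P_a,P_b\le Q/\gamma$.
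\end{corollary}

\begin{proof}
By Haussler's bound \citep{haussler}, $\F$ has a $(\gamma\eps/4)$-net $\F_0$ in $L^1(Q)$ of size at most $(C/(\gamma\eps))^V$. Passing from $\F$ to $\F_0$ changes the gap by at most $\eps/2$. Replace each record by its vector of $\F_0$-labels, and discard the $Q$-null vectors. On this finite space, each group has relative entropy at most $\ln(1/\gamma)$. Apply Theorem~\ref{thm:main} with $n=\lceil\ln(1/\gamma)\rceil$ and accuracy $\eps/2$.
\end{proof}

\section{Discussion}

\paragraph{Scope and open problems.}
The checklist is short and needs polynomially many samples, but it is slow to evaluate, since program~\eqref{eq:program} ranges over all records and all models. For general circuits, this is unavoidable if pseudorandom functions $F_\kappa$ exist. Random records $(z,F_\kappa(z))$ have gap at least $1/2$ from uniform records, and no efficient audit can tell their samples apart. Which smaller classes admit efficient checklists is open. A factor of order $\ln^5(2nd/\eps)$ remains between our bounds, and we have not optimized the tolerance or the sample size. Groups whose gap lies between $\tau/(4m)$ and $\eps$ may either pass or fail.

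\paragraph{What the Pok\'emon theorem rules out.}
Groups that pass our checklist can still differ, as the Pok\'emon theorem predicts. The checklist guarantees that no model in the class can exploit the difference by more than $\eps$. Choosing among parity, equal error rates and calibration remains a social decision, and the classical incompatibilities still constrain it. Once that choice is made, a list of polynomial length can certify it.

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

We prove Theorem~\ref{thm:smooth} and Lemma~\ref{lem:read}, starting with the size of $K$. Since $\alpha\le9Ln/\eps$, $\beta\le17Ld/\eps$ and $L^5\le C2^L$,
\[
\frac{32\alpha K}{\eta^2}\le C\,2^L\,\frac{n^2d}{\eps^3\eta^2}.
\]
So the least admissible $L$ exists and is at most $C\ln\bigl(2nd/(\eps\eta)\bigr)$. The stated bound follows from $K\le153\,L^4nd/\eps^2$.

\subsection{The Chain and Its Accuracy}

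\emph{Optimality conditions.} The objective~\eqref{eq:program} is continuous and strictly convex on a product of simplices, so it has a unique minimizer. Each $\nu_i$ with $i\ge1$ has full support. Otherwise, moving it toward $Q$ by a small amount $t$ would lower the relative entropy by order $t\ln(1/t)$ and change the other terms by $O(t)$.

Define distributions $\theta_1,\dots,\theta_L$ on $\F^\pm$ by the first formula below, and put $\theta_{L+1}:=0$. The derivative of $\Psi$ in coordinate $x$ at $\nu_{i-1}-\nu_i$ is $\ip{x}{\theta_i}$. Stationarity in $\nu_i$ therefore gives the second formula:
\begin{equation}\label{eq:gibbs}
\theta_i(f)\propto e^{\beta\ip{\nu_{i-1}-\nu_i}{f}},
\qquad
\nu_i(x)\propto Q(x)\,e^{\alpha\ip{x}{\theta_i-\theta_{i+1}}},
\qquad 1\le i\le L.
\end{equation}

\emph{Proof of Theorem~\ref{thm:smooth}(i).} Let $v$ have total mass zero. Then $\ip{v}{1-f}=-\ip{v}{f}$, so $\Psi(v)\ge0$ by Jensen's inequality. Keeping only the largest term and using $\ln|\F^\pm|\le2d$ gives $\Psi(v)\ge\gap{v}-2d/\beta$.

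For $P\in\Pn$, the constant chain $\nu_i=P$ has objective value at most $Ln/\alpha$. All terms of the objective are nonnegative, so the minimizer satisfies
\begin{equation}\label{eq:budget}
\sum_{i=1}^L\KL(\nu_i\|Q)\le Ln,
\qquad
\sum_{i=1}^L\Psi(\nu_{i-1}-\nu_i)\le\frac{Ln}{\alpha}.
\end{equation}
By the triangle inequality, $\gap{P-\nu_L}\le Ln/\alpha+2Ld/\beta\le\eps/4$. \qed

\subsection{Stability}

Let $P,P'$ be any two populations, and mark the chain of $P'$ with primes. Write $\dot\nu_i:=\nu_i-\nu_i'$ and $\dot\theta_i:=\theta_i-\theta_i'$. Since $\dot\theta_L$ has total mass zero and models take values in $[0,1]$, we have $|\ip{x}{\dot\theta_L}|\le\frac12\|\dot\theta_L\|_1$. In the formula for $\nu_L$, the exponent and the logarithm of the normalizing constant each change by at most $\frac\alpha2\|\dot\theta_L\|_1$. Hence
\begin{equation}\label{eq:last}
D_\infty(\widetilde P,\widetilde P')\le\alpha\|\dot\theta_L\|_1 .
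\end{equation}

\emph{Proof of Theorem~\ref{thm:smooth}(ii).} Let $J(u,u'):=\sum(u-u')\ln(u/u')$ be the symmetrized relative entropy. Normalizing constants cancel in $J$, so \eqref{eq:gibbs} gives
\[
\frac1\beta J(\theta_i,\theta_i')=\ip{\dot\nu_{i-1}-\dot\nu_i}{\dot\theta_i},
\qquad
\frac1\alpha J(\nu_i,\nu_i')=\ip{\dot\nu_i}{\dot\theta_i-\dot\theta_{i+1}}.
\]
Summing over $i$, the right sides telescope:
\[
\sum_{i=1}^L\Bigl[\frac1\beta J(\theta_i,\theta_i')+\frac1\alpha J(\nu_i,\nu_i')\Bigr]
=\ip{P-P'}{\dot\theta_1}\le\gap{P-P'}\,\|\dot\theta_1\|_1 .
\]
Pinsker's inequality gives $J(u,u')\ge\|u-u'\|_1^2$. Since $L\ge2$, we may keep the two terms for $\theta_1$ and $\theta_L$, which yields
\[
\|\dot\theta_L\|_1^2\le\beta\gap{P-P'}\|\dot\theta_1\|_1-\|\dot\theta_1\|_1^2\le\frac{\beta^2}{4}\gap{P-P'}^2 .
\]
With \eqref{eq:last}, the Lipschitz constant is at most $\alpha\beta/2\le K$. \qed

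\subsection{Information Along the Chain}

The next lemma is the heart of the proof. It says that a very large sample from the end of the chain reveals little about its start.

\begin{lemma}\label{lem:info}
Let $P$ be a random element of a finite subset of $\Pn$. Given $P$, let $B$ consist of $2^{2L-1}\alpha$ independent draws from $\theta_L$. Then the mutual information satisfies $I(P;B)\le K$.
\end{lemma}

\begin{proof}
We use one standard fact. For finite random variables $A,A'$ and any conditional distribution $q$ of $A$ given $A'$,
\begin{equation}\label{eq:var}
I(P;A\mid A')\le\E\,\KL\bigl(\mathrm{law}(A\mid P,A')\,\big\|\,q(\cdot\mid A')\bigr).
\end{equation}
Indeed, the right side exceeds the left by $\E\,\KL\bigl(\mathrm{law}(A\mid A')\,\|\,q(\cdot\mid A')\bigr)$.

\emph{Batches.} Interleave the chain as $u_{2i}:=\nu_i$ and $u_{2i-1}:=\theta_i$, which gives $u_0,\dots,u_{2L}$. Let $\lambda_k:=\alpha$ for even $k$ and $\lambda_k:=\beta$ for odd $k$. For $0\le r\le2L-1$, put
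\[
s_r:=2^r\lambda_{r+1}.
\]
Let the batch $B_r$ contain $s_r$ draws from each $u_k$ with $r\le k\le2L$ and $k\equiv r\pmod2$. All draws in all batches are independent given $P$. The last batch $B_{2L-1}$ is the sample $B$ of the lemma.

\emph{The first batch.} The batch $B_0$ contains $\beta$ draws from each of $\nu_0,\dots,\nu_L$. Apply \eqref{eq:var} with $A'$ constant and $q$ a power of $Q$. By \eqref{eq:budget},
\[
I(P;B_0)\le\beta\,\E\sum_{i=0}^L\KL(\nu_i\|Q)\le\beta(L+1)n\le\alpha\beta .
\]

\emph{Each batch predicts the next.} Let $r\ge1$, and let $u_k$ be one of the at most $L$ distributions sampled in $B_r$. Its neighbors $u_{k-1}$ and $u_{k+1}$ are sampled in $B_{r-1}$; the second neighbor is absent if $k=2L$. Define $\widehat u_k$ by formula~\eqref{eq:gibbs}, with these neighbors replaced by their empirical distributions in $B_{r-1}$. Then $\widehat u_k$ is a function of $B_{r-1}$ alone.

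Condition on $P$. We have $\widehat u_k(z)\propto u_k(z)e^{\xi(z)}$, where $\xi(z)$ is the sampling error in the exponent. It is a sum of at most $2s_{r-1}$ independent centered terms, each confined to an interval of length $\lambda_r/s_{r-1}$. Hoeffding's lemma gives
\[
\E\,e^{\xi(z)}\le\exp\Bigl(\frac{\lambda_r^2}{4s_{r-1}}\Bigr).
\]
By Jensen's inequality,
\[
\E\,\KL(u_k\|\widehat u_k)
=\E\Bigl[-\sum_zu_k(z)\xi(z)+\ln\sum_zu_k(z)e^{\xi(z)}\Bigr]
\le\frac{\lambda_r^2}{4s_{r-1}} .
\]
Now apply \eqref{eq:var} with $q=\bigotimes_k\widehat u_k^{\otimes s_r}$. Since $s_r/s_{r-1}=2\lambda_{r+1}/\lambda_r$ and $\lambda_r\lambda_{r+1}=\alpha\beta$,
\[
I(P;B_r\mid B_{r-1})\le L\,s_r\,\frac{\lambda_r^2}{4s_{r-1}}=\frac{L\alpha\beta}{2}.
\]

\emph{Summing.} The chain rule gives $I(P;B_r)\le I(P;B_{r-1})+I(P;B_r\mid B_{r-1})$. Hence, as $L\ge2$,
\[
I(P;B)\le\alpha\beta+(2L-1)\frac{L\alpha\beta}{2}\le L^2\alpha\beta=K.\qedhere
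\]
\end{proof}

\subsection{From Information to a Net}

\emph{Proof of Theorem~\ref{thm:smooth}(iii).} Let $P^1,\dots,P^M\in\Pn$ have smoothed populations at pairwise distance greater than $\eta$ in $D_\infty$. It suffices to show that $M\le2e^K$, since a maximal such family gives an $\eta$-net.

Choose $i$ uniformly from $\{1,\dots,M\}$, set $P:=P^i$, and let $p_i$ be the law of the sample $B$ of Lemma~\ref{lem:info} given $i$. Conditional entropy is at most the cross-entropy of any guess. Guessing $i$ with probability proportional to $\sqrt{p_i(B)}$, and then applying Jensen's inequality, gives the bound of \citep{ho}:
\begin{equation}\label{eq:ho}
I(P;B)\ge-\E\ln\Bigl(\frac1M\sum_j\sqrt{\frac{p_j(B)}{p_i(B)}}\Bigr)
\ge-\ln\Bigl(\frac1{M^2}\sum_{i,j}\sum_b\sqrt{p_i(b)p_j(b)}\Bigr).
\end{equation}

For $i\ne j$, \eqref{eq:last} shows that the corresponding distributions $\theta_L,\theta_L'$ satisfy $\|\theta_L-\theta_L'\|_1>\eta/\alpha$. Therefore
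\[
\sum_f\sqrt{\theta_L(f)\theta_L'(f)}\le\sqrt{1-\tfrac14\|\theta_L-\theta_L'\|_1^2}\le e^{-\eta^2/(8\alpha^2)} .
\]
This sum is multiplicative over the $2^{2L-1}\alpha$ independent draws. By the choice of $L$,
\[
\sum_b\sqrt{p_i(b)p_j(b)}\le e^{-4^L\eta^2/(16\alpha)}\le e^{-2K}.
\]
Lemma~\ref{lem:info} and \eqref{eq:ho} now give $e^{-K}\le1/M+e^{-2K}$. Since $e^{-K}\le1/2$, it follows that $M\le2e^K$. \qed

\subsection{Proof of Lemma~\ref{lem:read}}\label{app:read}

Drop the index $j$, and write $S(\nu):=\sum_x\nu(x)^2/Z_x^2$, so that $R=1/(1+S)$. Comparing the sums term by term gives $|\ln S(\nu)-\ln S(\nu')|\le2D_\infty(\nu,\nu')$. The map $t\mapsto1/(1+e^t)$ is $\frac14$-Lipschitz, which proves the first claim.

For a standard normal $Z$, the variable $1/Z^2$ has the L\'evy density $(2\pi)^{-1/2}w^{-3/2}e^{-1/(2w)}$. This density peaks at $w=1/3$, where it is below $1/2$. Its Laplace transform is $e^{-\sqrt{2t}}$. Hence, for $c_x\ge0$, the sum $\sum_xc_x^2/Z_x^2$ has the law of $(\sum_xc_x)^2/Z^2$.

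In particular, $S(\nu)$ and $S(\nu')$ each have the law of $1/Z^2$. Each exceeds $63$ with probability at most $\sqrt{2/(63\pi)}<1/8$.

Next, split the sum $S(\nu)-S(\nu')$ according to whether $\nu(x)>\nu'(x)$. The two parts are independent. The part with $\nu(x)>\nu'(x)$ has the law of $c^2/Z^2$, where
\[
c=\sum_{\nu(x)>\nu'(x)}\sqrt{\nu(x)^2-\nu'(x)^2}\;\ge\sum_{\nu(x)>\nu'(x)}\bigl(\nu(x)-\nu'(x)\bigr)\ge\gamma .
\]
So $S(\nu)-S(\nu')$ has a density bounded by $1/(2\gamma^2)$, and $|S(\nu)-S(\nu')|\le\gamma^2/4$ has probability at most $1/4$.

With probability at least $1/2$, none of these three events occurs. In that case
\[
|R(\nu)-R(\nu')|=\frac{|S(\nu)-S(\nu')|}{(1+S(\nu))(1+S(\nu'))}>\frac{\gamma^2}{4\cdot64^2}=2^{-14}\gamma^2 .
\]
\qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:linear}}

The models are $(1+\chi)/2$, where $\chi$ ranges over the $2^k$ parity functions. These functions form an orthonormal basis of $L^2(Q)$.

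(i) Suppose $m+1<(1-\eps^2)2^k$. Let $\Pi$ be the orthogonal projection onto the span of the test functions and the constant function. Since $\sum_\chi\|\Pi\chi\|_2^2\le m+1$, there is a parity $\chi$ for which $h:=\chi-\Pi\chi$ has $\|h\|_2>\eps$. As $h$ has mean zero, the functions $2h^+/\|h\|_1$ and $2h^-/\|h\|_1$ are densities of populations $P_a$ and $P_b$ with respect to $Q$. These populations agree on every average in the checklist. The model $(1+\chi)/2$ separates them by
\[
\frac{\E_Q[h\chi]}{\|h\|_1}=\frac{\|h\|_2^2}{\|h\|_1}\ge\|h\|_2>\eps .
\]

(ii) For each nonconstant $\chi$, the population $(1+\chi)Q$ has gap $1/2$ from $Q$. So some test function $c$ in the checklist has $|\E_{Q^N}[c\,h_\chi]|>\tau$, where $h_\chi:=\prod_{i\le N}(1+\chi(x_i))-1$. The functions $h_\chi$ are orthogonal in $L^2(Q^N)$ and have squared norm $2^N-1$. By Bessel's inequality, one test function serves at most $2^N/\tau^2$ of the $2^k-1$ nonconstant parities. \qed

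\subsection{Proof of Theorem~\ref{thm:lower}}

The product structure below follows the extremal examples of \citep{flm}. A Hadamard matrix supplies the factor $1/\eps^2$.

\emph{Records and models.} Let $r$ be the largest power of two strictly below $1/(4\eps^2)$, and put
\[
k:=\lfloor d/2\rfloor,\qquad q:=\Bigl\lfloor\frac{n}{\log_2(d/\eps^2)}\Bigr\rfloor,\qquad D:=qkr .
\]
Then $r\ge1/(8\eps^2)$, $k\ge d/3$ and $q\ge n/(2\log_2(d/\eps^2))$. It therefore suffices to prove $m>D/2$.

A record has $q$ attributes, each a triple $(l,t,s)\in[k]\times[r]\times\{\pm1\}$. There are $(2kr)^q\le2^n$ records. Let $H$ be an $r\times r$ Hadamard matrix. For $i\in[q]$, $j\in[r]$ and $\sigma\in\{\pm1\}^k$, the classifier $f_{ij\sigma}$ reads the value $(l,t,s)$ of attribute $i$ and outputs $(1+s\,\sigma_lH_{jt})/2$. There are at most $qr2^k\le(n/\eps^2)2^{d/2}\le2^d$ classifiers.

\emph{A cube of populations.} Write a point $y\in[-1,1]^D$ as a collection of vectors $y_{il}\in[-1,1]^r$, for $i\in[q]$ and $l\in[k]$. Put $v_{il}:=H^\top y_{il}/(kr^{3/2})$. Then
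\[
Hv_{il}=\frac{y_{il}}{k\sqrt r},\qquad\|v_{il}\|_1\le\sqrt r\,\|v_{il}\|_2\le\frac1k .
\]
Let $P_y$ make the attributes independent, with attribute $i$ equal to $(l,t,s)$ with probability
\[
\max(s\,v_{ilt},0)+\frac{1-\sum_{l'}\|v_{il'}\|_1}{2kr}.
\]
These numbers are nonnegative, sum to one, and depend continuously on $y$. Moreover,
\begin{equation}\label{eq:cube}
\E_{P_y}f_{ij\sigma}-\E_{P_{-y}}f_{ij\sigma}
=\sum_{l,t}\sigma_lH_{jt}v_{ilt}
=\frac1{k\sqrt r}\sum_l\sigma_l\,y_{ilj}.
\end{equation}

\emph{A pair that the checklist misses.} Suppose $m\le D/2$. The union $\Sigma$ of the $m$-dimensional faces of the cube is $(m-1)$-connected, because it is the $m$-skeleton of a contractible complex. The map $y\mapsto-y$ acts freely on it. Every odd continuous map from an $(m-1)$-connected free $\mathbb Z_2$-space to $\R^m$ has a zero \citep[Proposition 5.3.2]{matousek}. Applying this to
\[
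y\mapsto\bigl(T_j(P_y)-T_j(P_{-y})\bigr)_{j\le m}
\]
gives a point $y\in\Sigma$ for which $P_y$ and $P_{-y}$ satisfy every criterion exactly.

At least $D-m\ge D/2$ coordinates of this $y$ equal $\pm1$. So $\sum_l|y_{ilj}|\ge k/2$ for some $i$ and $j$. Choose $\sigma_l$ to be the sign of $y_{ilj}$. By \eqref{eq:cube}, the gap between $P_y$ and $P_{-y}$ is at least $1/(2\sqrt r)>\eps$, so the checklist does not certify $\eps$-fairness. \qed

\end{document}
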